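\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cint}{\frac{1}{2\pi\mathrm{i}}\int_\Gamma}

\title{Sharp pseudospectral inclusions for nonlinear eigenvalue problems}
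\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contour methods replace a nonlinear eigenvalue problem (NEP) by a linear pencil that has the same eigenvalues inside a contour. We show that the pencil can be given the same pseudospectra as well, up to a factor arbitrarily close to one and a term that comes from the holomorphic part of the resolvent. The earlier inclusions of Colbrook and Townsend lose a product of two condition numbers and need linearly independent eigenvectors. Ours hold for every holomorphic Fredholm NEP that is invertible on a piecewise smooth contour, and the order of the pencil is the number of enclosed eigenvalues. They also hold, with an operator pencil, when the contour encloses essential spectrum, provided that the dependence on the spectral parameter is bounded or has relative bound less than one. The inclusions persist under sufficiently small quadrature errors. Examples show that: (1) no linear pencil attains the factor one in general, (2) every method based on moments needs the remainder term, and (3) our error term has optimal order away from the contour.
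\end{abstract}

\section{Introduction}\label{sec:intro}
A nonlinear eigenvalue problem (NEP) asks for $\lambda\in\C$ and $u\neq0$ with $T(\lambda)u=0$. Contour methods, such as Beyn's~\cite{beyn}, integrate $T(z)^{-1}$ around a curve and return a small linear pencil whose eigenvalues are those inside the curve. For nonnormal problems the pseudospectra matter as much as the eigenvalues. In this paper, we determine how accurately such a pencil can reproduce them.

Let $\cH$ be a separable Hilbert space and $\Omega\subset\C$ be open. We consider closed operators $T(z)$ on $\cH$ with a common dense domain $\cX$, such that $z\mapsto T(z)u$ is holomorphic on $\Omega$ for each $u\in\cX$. Write $s(A)=\|A^{-1}\|^{-1}$, with $s(A)=0$ when $A$ is not invertible. The spectrum and the $\delta$-pseudospectrum are
\[
\Lambda(T)=\{z: s(T(z))=0\},\qquad \Lambda_\delta(T)=\{z: s(T(z))<\delta\}.
\]
Throughout, $\Gamma\subset\Omega\setminus\Lambda(T)$ is a piecewise smooth Jordan curve without cusps, whose interior $D$ lies in $\Omega$ and meets $\Lambda(T)$. We set
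\begin{equation}\label{eq:MN}
N=\max_{w\in\Gamma}\|T(w)^{-1}\|,\qquad R(z)=\cint\frac{T(w)^{-1}}{w-z}\,dw,\qquad M=\sup_{z\in D}\|R(z)\|.
\end{equation}
Moving the contour slightly outward shows that $M<\infty$.

Suppose that $T$ is Fredholm in $D$ and has $m$ eigenvalues there. Let $V$ and $W$ contain its right and left generalized eigenvectors, normalized as in Theorem~\ref{thm:keldysh}, and let $\cV$ be a block of probing functions. Colbrook and Townsend~\cite[Thm.~3.1]{CT} assume that $VW^*\cV$ has rank $m$. For the pencil $F$ of their method InfBeyn and for small $\delta$, they prove that
\begin{equation}\label{eq:CT}
\Lambda_{\delta_1}(T)\cap D\subset\Lambda_\delta(F)\cap D\subset\Lambda_{\delta_2}(T)\cap D,\qquad
\delta_1=\frac{\delta}{C_1+M\delta},\quad \delta_2=\frac{\delta}{C_2-M\delta},
\end{equation}
where $C_1=\|VW^*\|\|VW^*\cV\|$ and $C_2=\sigma_m(VW^*)\sigma_m(VW^*\cV)$. The gap $C_1/C_2$ is a product of two condition numbers. It can be arbitrarily large, and for their pencil it is attained (see section~\ref{ex:attained}).

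We close this gap by using higher moments and rescaling the pencil. Given $0<\eta\le1/2$, enough moments, a suitable probe, and a small enough moment error $\epsilon$, our pencil $\tilde F$ satisfies
\begin{equation}\label{eq:main}
\Lambda_{\delta_-}(T)\cap D\subset\Lambda_\delta(\tilde F)\cap D\subset\Lambda_{\delta_+}(T)\cap D,\qquad
\delta_\pm=\frac{\delta}{(1\pm\eta)^{-1}\mp\mu\delta}\pm\xi
\end{equation}
for all $\delta>0$ (see Corollary~\ref{cor:main}). Here $\mu=M+\eta(M+N)$ and $\xi=\mathcal O(\tau^2\epsilon)$, where $\tau$ is a measure of the size of $T$ on $\Gamma$. For bounded $T$, we have $\tau\le\max_\Gamma\|T\|$. A set $\Lambda_{\delta_-}$ with $\delta_-\le0$ is empty, and an upper inclusion makes no claim when its denominator is not positive. Table~\ref{tab:compare} compares \eqref{eq:CT} with \eqref{eq:main}. Three features deserve attention:

\begin{description}[noitemsep,leftmargin=1em]
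\item[$\bullet$ Leading constants $1\pm\eta$.] For any Fredholm NEP, $\tilde F$ is $m\times m$, and $\delta_\pm$ involve no condition number of the eigenvectors or of a random sketch. The price is one additional pass of adjoint solves.
\item[$\bullet$ Essential spectrum.] The Fredholm hypothesis can be replaced by the relative bound \eqref{eq:relative}, which every bounded NEP satisfies. The pencil may then be infinite-dimensional.
\item[$\bullet$ Optimality.] No linear pencil achieves $\eta=0$ for $T(z)=z^3$. No method based on moments can replace $\mu$ by less than $M-\eta$ in general. At a fixed distance from $\Gamma$, the order of $\xi$ cannot be improved.
\end{description}

\begin{table}[t]
\centering
\caption{Two-sided pseudospectral inclusions for contour methods.}\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & Colbrook and Townsend~\cite{CT} & Corollary~\ref{cor:main}\\
\midrule
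Operators & Fredholm & Fredholm, or satisfying \eqref{eq:relative}\\
Generalized eigenvectors & linearly independent & no condition\\
Ratio of leading constants & $\kappa(VW^*)\,\kappa(VW^*\cV)$ & $(1+\eta)/(1-\eta)$\\
Remainder term & $M$ & $M+\eta(M+N)$\\
Linear solves & forward & forward and adjoint\\
\bottomrule
\end{tabular}
\end{table}

Inclusions of the form \eqref{eq:CT} were proved for linear differential eigenproblems by Horning and Townsend~\cite{HT}. For NEPs, we know of no sharper result than~\cite{CT}. Colbrook and Drysdale~\cite{CD} compute pseudospectra of much more general NEPs, but point by point and without a reduced pencil. Recent analyses of resolvent-based solvers~\cite{GT,KLRSS,SN} concern the accuracy of eigenvalues and eigenvectors. Embree and Ioni\c{t}\u{a}~\cite{EI} study the pseudospectra of Loewner pencils as a measure of their sensitivity.

Several of our ingredients are classical. Block Hankel pencils of higher moments are due to Asakura et al.~\cite{asakura} and Beyn~\cite{beyn}, and their connection with realization theory is explained in~\cite{BEG}. Linear models of holomorphic operator functions with compact spectrum were constructed in~\cite{GKL,KMR}. The resolvent of a contraction is compared with the inverse of its characteristic function in~\cite[Chap.~VI]{SNF}. Toh and Trefethen~\cite{TT} observed that balancing a companion matrix brings its pseudospectra close to the pseudozero sets of the polynomial. Our contribution is a computable scaling for which such a comparison is provably sharp, together with its error analysis.

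Section~\ref{sec:tools} builds the pencil, and section~\ref{sec:analysis} proves the inclusions, first for exact and then for inexact moments. Section~\ref{sec:examples} gives five examples that limit further improvement, and section~\ref{sec:conclusion} concludes.

\section{Tools for building a linear pencil from contour integrals}\label{sec:tools}
We begin with the operator formed by all moments of $T^{-1}$. It yields a linear model of $T$, from which we derive the algorithm. After an affine change of variable, we assume that $0\in D$ and that $\Gamma$ has length $2\pi$, so that $|z|\le\pi$ on $D$. We give $\cX$ the graph norm of $T(w_0)$ for some $w_0\in\Gamma$. Then $T:\Omega\to\mathcal B(\cX,\cH)$ is holomorphic, and so is $T^{-1}$ on $\Omega\setminus\Lambda(T)$. Norms of vectors are taken in $\cH$ unless we say otherwise.

\subsection{Keldysh's theorem and the moment operator}\label{sec:moment}
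We use Keldysh's theorem in the following form~\cite[Thm.~1.6.5]{MM}.

\begin{theorem}\label{thm:keldysh}
If $T(z)$ is Fredholm for all $z\in D$, then $\Lambda(T)\cap D$ consists of eigenvalues $\lambda_1,\dots,\lambda_m$, repeated by algebraic multiplicity, and
\[
T(z)^{-1}=V(z-J)^{-1}W^*+R(z),\qquad z\in D\setminus\Lambda(T).
\]
Here $J$ is the $m\times m$ Jordan matrix of these eigenvalues, the columns of $V$ form canonical systems of Jordan chains, $W$ has $m$ columns, and $R$ is the holomorphic function in \eqref{eq:MN}.
\end{theorem}

Let $\phi_0=1,\phi_1,\phi_2,\dots$ be the orthonormal polynomials in $L^2(\Gamma,|dw|/2\pi)$. On the unit circle, $\phi_j=w^j$. Let $E^2(\cH)$ be the closure of the $\cH$-valued polynomials in $L^2(\Gamma;\cH)$, and define $E^2(\cX)$ in the same way. Functions in these spaces extend to $D$ by Cauchy's formula. By Runge's theorem, $T$ maps $E^2(\cX)$ into $E^2(\cH)$. We identify $f=\sum_j\phi_jf_j\in E^2(\cH)$ with $(f_j)\in\ell^2=\ell^2(\mathbb N_0;\cH)$.

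The moments of $g\in L^2(\Gamma;\cH)$ are
\[
\sC g=\Big(\cint\phi_j(w)g(w)\,dw\Big)_{j\ge0}.
\]
They are the coefficients of $g$ with respect to an orthonormal system, because $dw/|dw|$ has modulus one. Since $D$ is a Smirnov domain, $E^2$ is the usual Smirnov class, and $g\in E^2$ if and only if $\sC g=0$~\cite[Chap.~10]{duren}. Hence $\sC\sC^*=I$, and $\sC^*\sC$ is the orthogonal projection onto $(E^2)^\perp$. These operators act only on the variable $w$, so the same facts hold with $\cX$ in place of $\cH$.

The \emph{moment operator} is the Hankel operator $\sH f=\sC(T^{-1}f)$ on $\ell^2$. Its $(i,j)$ block is $\cint\phi_i\phi_jT^{-1}dw$, and $\|\sH\|\le N$. Put $\cM=\ran\sH$ and $\cN=\ran\sH^*$. Let $\tau$ be the least constant such that every $y\in\cM$ equals $\sH f$ for some $f$ with $\|f\|\le\tau\|y\|$. If $\tau<\infty$, then $\cM$ and $\cN$ are closed and $\tau=\|\sH^\dagger\|$. The next lemma shows that $\tau$ is controlled by the size of $T$ on $\Gamma$.

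\begin{lemma}\label{lem:tau}
The constant $\tau$ is finite in both of the following cases.
\begin{enumerate}[label=(\alph*),noitemsep]
\item There are $A\in\mathcal B(\cX,\cH)$, $\alpha\ge0$, and $0\le\beta<1$ such that
\begin{equation}\label{eq:relative}
\|(T(w)-A)u\|\le\alpha\|u\|+\beta\|T(w)u\|,\qquad w\in\Gamma,\ u\in\cX.
\end{equation}
Then $\tau\le\alpha/(1-\beta)$. In particular, $\tau\le\max_\Gamma\|T\|$ for bounded $T$.
\item $T$ is Fredholm in $D$. Then $\tau\le\max_{w\in\Gamma}\|T(w)|_{\ran V}\|$, $\dim\cM=\dim\cN=m$, and
\begin{equation}\label{eq:MNfred}
\cM=\{(V\phi_j(J)v)_j:v\in\C^m\},\qquad \cN=\{(W\phi_j(J)^*v)_j:v\in\C^m\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y=\sH f$ and $g=\sC^*y=\sC^*\sC(T^{-1}f)$. Then $\|g\|=\|y\|$, $g\in L^2(\Gamma;\cX)$, and $T^{-1}f-g\in E^2(\cX)$. Therefore $Tg=f-T(T^{-1}f-g)$ lies in $E^2(\cH)$, and $\sH(Tg)=\sC g=y$. It remains to bound $\|Tg\|$.

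(a) As $A$ is constant, $Ag\in(E^2)^\perp$, so $Ag$ is orthogonal to $Tg$. Thus
\[
\|Tg\|\le\|Tg-Ag\|\le\alpha\|g\|+\beta\|Tg\|.
\]

(b) By Theorem~\ref{thm:keldysh}, the blocks of $\sH$ are $V\phi_i(J)\phi_j(J)W^*$. So $g$ takes its values in $\ran V$, which gives the bound on $\tau$. The inclusions ``$\subset$'' in \eqref{eq:MNfred} also follow. Each column $g_0$ of $V(w-J)^{-1}$ has the form $\sum_{l\le k}u_l(w-\lambda)^{l-k-1}$ for a Jordan chain $u_0,\dots,u_k$. Hence $Tg_0$ is holomorphic and $\sC g_0=\sH(Tg_0)\in\cM$. The chains are canonical, so these $m$ columns are linearly independent. They are rational, have their poles in $D$, and vanish at infinity, so their moment sequences are also independent. Thus $\sH$ has rank $m$, and equality holds in \eqref{eq:MNfred}.
\end{proof}

Case (a) allows essential spectrum. For example, if $B$ is the bilateral shift, then the spectrum of $T(z)=z^2-B/4$ is the circle $|z|=1/2$, and $\tau\le1$ when $\Gamma$ is the unit circle.\footnote{For matrices and circles, the bound $\tau\le\max_\Gamma\|T\|$ can also be deduced from Rouch\'e's theorem and the description of Hankel singular values as approximation errors~\cite{AAK,glover}.} \emph{From now on, we assume that $\tau<\infty$.} We write $m=\dim\cM$, which may be infinite.

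\subsection{A linear model of the NEP}\label{sec:model}
Multiplication by $w$ preserves $E^2$, so $S(\sC g)=\sC(wg)$ defines a bounded operator. Since $S\sH f=\sH(wf)$, we may regard $S$ as an operator on $\cM$. In the Fredholm case, \eqref{eq:MNfred} shows that $S$ is similar to $J$. For $z\in D$, define
\[
\Phi u=(\phi_j(z)u)_j,\qquad \Phi^\top f=\sum_j\phi_j(z)f_j=f(z),\qquad \sR f=\sC\Big(\frac{T^{-1}f}{w-z}\Big).
\]
We suppress the dependence of these operators on $z$. Cauchy's formula gives $\sC(h/(w-z))=\Phi h(z)$ for $h\in E^2$. In particular, $h/(w-z)\in E^2$ when $h(z)=0$.

Let $d(z)=\operatorname{dist}(z,\Gamma)$, and let $\varphi$ map $D$ conformally onto the unit disc. The functions $\sqrt{\varphi'}\varphi^j$ form another orthonormal basis of the scalar space $E^2$. Therefore
\begin{equation}\label{eq:rad}
\sum_{j\ge0}|\phi_j(z)|^2=\frac{|\varphi'(z)|}{1-|\varphi(z)|^2}=\frac1{\operatorname{rad}(z)},\qquad d(z)\le\operatorname{rad}(z)\le4d(z).
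\end{equation}
Here $\operatorname{rad}(z)$ is the conformal radius of $D$ at $z$, and the inequalities are those of Schwarz and Koebe.

\begin{lemma}\label{lem:model}
Let $z\in D$ and $f\in\ell^2$. The map $u\mapsto\Phi u-\sR f$ is a bijection from the solutions $u\in\cX$ of $T(z)u=f(z)$ onto the solutions $y\in\cM$ of $(z-S)y=\sH f$. Consequently, $z-S$ is invertible if and only if $T(z)$ is, and then
\begin{equation}\label{eq:model}
(z-S)^{-1}\sH=\Phi\,T(z)^{-1}\Phi^\top-\sR.
\end{equation}
\end{lemma}
\begin{proof}
If $T(z)u=f(z)$, then $f_1=(T(w)u-f(w))/(w-z)$ lies in $E^2(\cH)$. We have $\sH f_1=\Phi u-\sR f$ and $(z-S)\sH f_1=\sC(T^{-1}f-u)=\sH f$.

Conversely, let $y=\sH f_1$ satisfy $(z-S)y=\sH f$. Then $h=T^{-1}(f+(w-z)f_1)$ has $\sC h=0$, so $h\in E^2(\cX)$. Evaluating $Th=f+(w-z)f_1$ at $z$ shows that $u=h(z)$ solves $T(z)u=f(z)$. Moreover, $y=\sC((h-T^{-1}f)/(w-z))=\Phi u-\sR f$.

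The map is injective because $\phi_0=1$. As $f$ varies, $f(z)$ runs through $\cH$ and $\sH f$ runs through $\cM$. This gives the statement about invertibility.
\end{proof}

The first term on the right of \eqref{eq:model} has norm exactly $\|T(z)^{-1}\|/\operatorname{rad}(z)$, and the second has no singularities in $D$. We therefore look for a pencil whose inverse has the norm of the left side.

\subsection{A scaled version of Beyn's method}\label{sec:algorithm}
Fix a number $K$ of blocks and a weight $0<\theta\le1$. Let $P$ be the projection of $\ell^2$ onto its first $K$ blocks, and let $\Theta=\operatorname{diag}(1,\theta,\dots,\theta,0,0,\dots)$ have $K$ nonzero entries. We also allow $K=\infty$ with $\Theta=P=I$. The method has three parts.

\begin{itemize}[leftmargin=*,noitemsep]
\item[(i)] \textbf{A probe.} This is a bounded operator $\cV$ with values in $\cH$, applied to sequences block by block. It is either a quasimatrix with finitely many columns or the identity.

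\item[(ii)] \textbf{Block moments.} We form $\sA_0=P\sH P\cV$ and $\sA_1=PS\sH P\cV$. Their blocks are
\[
(\sA_l)_{ij}=\cint w^l\phi_i(w)\phi_j(w)T(w)^{-1}\cV\,dw,\qquad 0\le i,j<K.
\]
The number of linear solves at each quadrature node does not depend on $K$.

\item[(iii)] \textbf{Scaling.} Let $\sA_0=U\Sigma Z^*$ be the economized singular value decomposition (SVD), so that $U$ and $Z$ are isometries and $\Sigma$ is positive and invertible.\footnote{For $m=\infty$, this comes from the polar decomposition, and truncating an SVD means applying a spectral projection of the modulus.} For an isometry $U$ into the first $K$ blocks, put $\Theta_U=(U^*\Theta^2U)^{1/2}\ge\theta$. Our pencil is
\begin{equation}\label{eq:F}
F(z)=\Theta_Z^{-1}F_1(z)\Theta_U^{-1},\qquad F_1(z)=\Sigma^{-1}U^*(z\sA_0-\sA_1)Z\Sigma^{-1}.
\end{equation}
\end{itemize}

When $K=1$, $F$ is the pencil of InfBeyn multiplied on each side by $\Sigma^{-1}$, up to sign. Given approximations with $\|\tilde\sA_l-\sA_l\|\le\epsilon$ for $l=0,1$, we keep the part $\tilde U\tilde\Sigma\tilde Z^*$ of the SVD of $\tilde\sA_0$ with singular values greater than $\epsilon$. We then define $\tilde F_1$ and $\tilde F$ by \eqref{eq:F} with tildes throughout. Algorithm~\ref{alg} summarizes the Fredholm case. Its first two steps are a randomized range finder~\cite{HMT} for the left eigenvectors.

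\begin{algorithm}[t]
\caption{The scaled pencil of a Fredholm NEP.}\label{alg}
\textbf{Input:} $T$, $\Gamma$, $K$, $\theta$, an integer $n>m$, and error bounds $\epsilon'$ and $\epsilon$.
\begin{algorithmic}[1]
\State Draw a quasimatrix $\cG$ with $n$ independent Gaussian columns. Using adjoint solves on $\Gamma$, compute $\tilde\sB$ within $\epsilon'$ of $\sB=\cG^*P\sH P$.
\State Stack the $K$ block columns of $\tilde\sB$ into one operator from $\cH$ to $\C^{nK^2}$. Let $\cV$ contain its right singular vectors with singular values greater than $\sqrt K\epsilon'$.
\State Using forward solves on $\Gamma$, compute $\tilde\sA_0$ and $\tilde\sA_1$ within $\epsilon$ of $\sA_0$ and $\sA_1$.
\State Truncate the SVD of $\tilde\sA_0$ at $\epsilon$ and form $\tilde F$ as in \eqref{eq:F}.
\end{algorithmic}
\textbf{Output:} The linear pencil $\tilde F$.
\end{algorithm}

\section{Pseudospectral analysis of the scaled pencil}\label{sec:analysis}
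We first express the pencil in terms of $S$. Next we show that moment errors amount to a small additive perturbation of $F_1$ and a change of basis that is nearly unitary. The inclusions then follow from Lemma~\ref{lem:model}.

\subsection{Setup}\label{sec:setup}
Let $c_K$ be the largest constant with $\|Py\|^2\ge c_K\|y\|^2$ for all $y\in\cM\cup\cN$. Let $a$ and $b$ be constants such that
\begin{equation}\label{eq:ab}
a\|x\|\le\|\cV^*x\|\le b\|x\|,\qquad x\in P\cN\cup\Theta\cN.
\end{equation}
We assume that $c_K>0$ and $a>0$, and we put $\sigma=ac_K/\tau$. For $\cV=I$ we have $a=b=1$. Section~\ref{sec:params} shows that $c_K\to1$, and that Algorithm~\ref{alg} produces a probe with $b=1$ and $a$ close to one.

For $z\in D$, define
\[
k(z)=\sum_{j<K}|\phi_j(z)|^2\le\frac1{d(z)},\qquad \omega(z)=1+\theta^2(k(z)-1).
\]
The operators $\Theta\Phi$ and $(\Phi^\top\Theta)^*$ are $\sqrt{\omega(z)}$ times isometries. For finite $K$, let $L$ be a constant such that
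\[
|p(z)|\le L\|p\|,\qquad\Big\|\frac{p(w)-p(z)}{w-z}\Big\|\le L\|p\|,\qquad z\in D,\quad p\in\operatorname{span}\{\phi_j:1\le j<K\},
\]
with norms in $L^2(\Gamma)$. It depends only on $\Gamma$ and $K$, and $1\le\omega\le1+\theta^2L^2$. We take $L=0$ when $K=1$. On the unit circle we may take $L=K-1$, since the divided difference equals $\sum_{j=1}^{K-1}z^{j-1}B^jp$, where $B$ is the backward shift.

\begin{lemma}\label{lem:factor}
The operator $\sA_0$ has closed range of dimension $m$, and $\Sigma\ge\sigma$. Let $\Delta$ be bounded and put $\hat\Delta=\cV Z\Delta U^*$. Then $F_1(z)+\Delta$ is invertible if and only if $z-S+\sH\hat\Delta$ is invertible on $\cM$. In that case,
\begin{equation}\label{eq:norm}
a\|\sK\|\le\|\Theta_U(F_1(z)+\Delta)^{-1}\Theta_Z\|\le b\|\sK\|,\qquad \sK=\Theta(z-S+\sH\hat\Delta)^{-1}\sH\Theta.
\end{equation}
\end{lemma}
\begin{proof}
The operators $\mathsf O=P|_\cM$ and $\mathsf Q=\cV^*P\sH^*|_\cM$ are bounded below by $\sqrt{c_K}$ and $a\sqrt{c_K}/\tau$, respectively. They satisfy
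\begin{equation}\label{eq:OQ}
\sA_0=\mathsf O\mathsf Q^*,\qquad z\sA_0-\sA_1=\mathsf O(z-S)\mathsf Q^*.
\end{equation}
Hence $\mathsf O=UO$ and $\mathsf Q=ZQ$ with $O$ and $Q$ invertible, and $\Sigma=OQ^*\ge\sigma$. Since $Q^*\Delta O=\sH\hat\Delta|_\cM$, we obtain
\[
F_1(z)+\Delta=(Q^*)^{-1}(z-S+\sH\hat\Delta)O^{-1}.
\]
Now $\|\Theta_Uv\|=\|\Theta Uv\|$, and likewise for $Z$. The middle term of \eqref{eq:norm} is therefore
\[
\|\Theta\mathsf O(z-S+\sH\hat\Delta)^{-1}\mathsf Q^*\Theta\|=\|\sK\cV\|.
\]
The range of $\sK^*$ lies in $\Theta\cN$, so \eqref{eq:ab} completes the proof.
\end{proof}

\subsection{How moment errors change the pencil}\label{sec:errors}
The scaling in \eqref{eq:F} involves $\Sigma^{-1}$ and $\theta^{-1}$, so we must check that it can be applied to inexact moments.

\begin{lemma}\label{lem:errors}
Suppose that $t=2\epsilon/(\theta\sigma)<1$. Then
\[
\tilde F(z)=X\,\Theta_Z^{-1}\big(F_1(z)+\Delta(z)\big)\Theta_U^{-1}\,Y,\qquad
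\|\Delta(z)\|\le\frac{(1+|z|)\epsilon}{(1-t)^2(\sigma-\epsilon)^2}.
\]
Here $X$ and $Y$ are constant and invertible, their norms are at most $1+t$, and the norms of their inverses are at most $(1-t)^{-1}$. In particular, $\tilde F$ has order $m$.
\end{lemma}
\begin{proof}
The self-adjoint operator $\big(\begin{smallmatrix}0&\sA_0\\ \sA_0^*&0\end{smallmatrix}\big)$ has no spectrum in $0<|\lambda|<\sigma$. A self-adjoint perturbation of norm $\epsilon$ moves its spectrum by at most $\epsilon$, so $\tilde\Sigma\ge\sigma-\epsilon>\sigma/2$. Put $E_l=\tilde\sA_l-\sA_l$. By \eqref{eq:OQ}, $z\sA_0-\sA_1=U\Sigma F_1(z)\Sigma Z^*$. Hence
\begin{equation}\label{eq:F1tilde}
\tilde F_1(z)=X_1F_1(z)Y_1+\tilde\Sigma^{-1}\tilde U^*(zE_0-E_1)\tilde Z\tilde\Sigma^{-1},
\end{equation}
where $X_1=\tilde\Sigma^{-1}\tilde U^*U\Sigma$ and $Y_1=\Sigma Z^*\tilde Z\tilde\Sigma^{-1}$. Set $X=\Theta_{\tilde Z}^{-1}X_1\Theta_Z$ and $Y=\Theta_UY_1\Theta_{\tilde U}^{-1}$.

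We have $UY_1=\sA_0\tilde Z\tilde\Sigma^{-1}=\tilde U-E_0\tilde Z\tilde\Sigma^{-1}$, and so
\[
\|Yv\|=\big\|\Theta\tilde U\Theta_{\tilde U}^{-1}v-\Theta E_0\tilde Z\tilde\Sigma^{-1}\Theta_{\tilde U}^{-1}v\big\|.
\]
The first vector on the right has norm $\|v\|$, and the second has norm at most $t\|v\|$. Thus $(1-t)\|v\|\le\|Yv\|\le(1+t)\|v\|$. If $Y^*v=0$, then $v'=Z\Sigma\Theta_Uv$ satisfies $\tilde Z^*v'=0$, so $\|\tilde\sA_0v'\|\le\epsilon\|v'\|$. This gives $\sigma\|v'\|\le\|\sA_0v'\|\le2\epsilon\|v'\|$, and hence $v=0$. So $Y$ is invertible with the stated bounds.

The same argument, applied to the adjoints, treats $X$. With $P$ in place of $\Theta$, it shows that $X_1^{-1}$ and $Y_1^{-1}$ have norm at most $(1-t)^{-1}$. Finally, let $\Delta(z)$ be the last term of \eqref{eq:F1tilde}, multiplied by $X_1^{-1}$ on the left and $Y_1^{-1}$ on the right.
\end{proof}

\subsection{Inclusions with exact moments}\label{sec:exact}
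We need one more estimate, which says that the weights reduce $\sR$ essentially to its first block $R(z)$.

\begin{lemma}\label{lem:remainder}
For $z\in D$, we have $\|\Theta\sR\Theta\|\le N/d(z)$. If $K$ is finite, then also
\[
\|\Theta\sR\Theta\|\le\omega M+\theta LN(1+\sqrt\omega)\le\omega\,(M+2\theta LN),\qquad\omega=\omega(z).
\]
\end{lemma}
\begin{proof}
The first bound follows from $\|\sC\|=1$. For the second, take unit vectors $x,y\in\ell^2$, and let $\theta_j$ be the diagonal entries of $\Theta$. Put $p=\sum_j\theta_j\phi_jx_j$ and $q=\sum_j\theta_j\phi_jy_j^*$, and let $p_1$ and $q_1$ be their divided differences at $z$. Then
\[
y^*\Theta\sR\Theta x=\cint\frac{q(w)T(w)^{-1}p(w)}{w-z}\,dw
=q(z)R(z)p(z)+\cint\big(q_1T^{-1}p+q(z)T^{-1}p_1\big)\,dw.
\]
We have $\|p\|\le1$ and $\|p(z)\|,\|q(z)\|\le\sqrt\omega$. Divided differences annihilate constants, so $\|p_1\|,\|q_1\|\le\theta L$. The Cauchy--Schwarz inequality finishes the proof.
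\end{proof}

\begin{theorem}\label{thm:exact}
Assume the setup of section~\ref{sec:setup}. The pencil $F$ has order $m$ and the same spectrum as $T$ in $D$.
\begin{enumerate}[label=(\alph*)]
\item Let $K$ be finite and $\mu_0=M+2\theta LN$. For $z\in D\setminus\Lambda(T)$,
\begin{equation}\label{eq:exact}
a\big(\|T(z)^{-1}\|-\mu_0\big)\le\frac{\|F(z)^{-1}\|}{\omega(z)}\le b\big(\|T(z)^{-1}\|+\mu_0\big).
\end{equation}
Hence, for every $\delta>0$, $\Lambda_{\delta_1}(T)\cap D\subset\Lambda_\delta(F)\cap D\subset\Lambda_{\delta_2}(T)\cap D$ with
\[
\delta_1=\frac{\delta}{a^{-1}+\mu_0\delta},\qquad\delta_2=\frac{\delta}{b^{-1}(1+\theta^2L^2)^{-1}-\mu_0\delta}.
\]
\item Let $K=\infty$ and $\cV=I$. For $z\in D\setminus\Lambda(T)$,
\[
\Big|\operatorname{rad}(z)\,\|F(z)^{-1}\|-\|T(z)^{-1}\|\Big|\le4N.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:factor} with $\Delta=0$, noting that $F(z)^{-1}=\Theta_UF_1(z)^{-1}\Theta_Z$. By Lemma~\ref{lem:model}, the spectra agree and
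\[
\sK=(\Theta\Phi)T(z)^{-1}(\Phi^\top\Theta)-\Theta\sR\Theta.
\]
The first term has norm $\omega(z)\|T(z)^{-1}\|$, so Lemma~\ref{lem:remainder} gives \eqref{eq:exact}. If $\|T(z)^{-1}\|>1/\delta_1=(a\delta)^{-1}+\mu_0$, then \eqref{eq:exact} and $\omega\ge1$ give $\|F(z)^{-1}\|>1/\delta$. The other inclusion follows in the same way from $\omega\le1+\theta^2L^2$. In case (b), $\omega=1/\operatorname{rad}$ and $\|\sR\|\le N/d\le4N/\operatorname{rad}$ by \eqref{eq:rad}.
\end{proof}

Theorem~\ref{thm:exact} improves \eqref{eq:CT} even with the data that InfBeyn already computes. Under the rank assumption of~\cite{CT}, we may take $K=1$, so that $L=0$ and $\mu_0=M$. For $a$ and $b$ we may take the extreme values of $\|\cV^*v\|$ over unit vectors $v\in\ran W$. Writing $v=(VW^*)^*u$ with $u\in\ran V$ gives
\[
\frac{\sigma_m(VW^*\cV)}{\|VW^*\|}\le a\le b\le\frac{\|VW^*\cV\|}{\sigma_m(VW^*)},\qquad\text{and so}\qquad\frac ba\le\frac{C_1}{C_2}.
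\]
The remaining gap $b/a$ depends only on how the probe acts on the subspace $\ran W$.

\subsection{Inclusions for the computed pencil}\label{sec:computed}
A direct perturbation bound for $F$ would lose a factor $\theta^{-2}$ in the error term. We avoid this by moving the perturbation through Lemma~\ref{lem:model} before applying the weights.

\begin{theorem}\label{thm:computed}
Assume the setup of section~\ref{sec:setup}, with $K$ finite and $\|\cV\|\le1$. Let $0<\eta\le1$, and suppose that
\begin{equation}\label{eq:threshold}
\theta=\frac{\eta}{10(1+L)},\qquad\epsilon\le\frac{\eta^2\sigma^2N}{60\varrho^2},\qquad\text{where}\quad\varrho=(1+L)^3(M+2N).
\end{equation}
Then $\tilde F$ has order $m$. For every $D'\subset D$ and every $\delta>0$,
\[
\Lambda_{\delta_-}(T)\cap D'\subset\Lambda_\delta(\tilde F)\cap D'\subset\Lambda_{\delta_+}(T)\cap D',\qquad
\delta_\pm=\frac{\delta}{C_\pm^{-1}\mp\mu\delta}\pm\xi,
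\]
where
\[
C_-=a(1-\eta/2),\quad C_+=b(1+\eta),\quad\mu=M+\eta(M+N),\quad\xi=\frac{2\epsilon}{\sigma^2}\sup_{z\in D'}(1+|z|)k(z).
\]
\end{theorem}
\begin{proof}
Put $\eta_0=\eta/10$ and fix $z\in D'$. We have $\sigma\le\|\sA_0\|\le N$ and $\varrho\ge2(1+L)N\ge2\sqrt{k(z)}\,N$. So \eqref{eq:threshold} gives $\epsilon\le\eta^2\sigma/(240(1+L))$, and hence $t\le\eta_0$ in Lemma~\ref{lem:errors}. Let $\Delta=\Delta(z)$ be as in that lemma, and let $\hat\Delta$ be as in Lemma~\ref{lem:factor}. Then $\hat\Delta=P\hat\Delta P$. Using $|z|\le\pi$, we find that
\begin{equation}\label{eq:e}
e:=\|\hat\Delta\|\le\tfrac54(1+|z|)\epsilon/\sigma^2\le\eta_0N/\varrho^2.
\end{equation}
Write $\Phi_K=P\Phi$, $\Phi_K^\top=\Phi^\top P$, and $\sR_K=P\sR P$. Lemma~\ref{lem:remainder} with weight one gives $\|\sR_K\|\le(1+L^2)(M+2LN)\le\varrho$. Thus $\|\hat\Delta\sR_K\|\le e\varrho\le1/20$, and $\sG=(I-\hat\Delta\sR_K)^{-1}$ satisfies $\|\sG\|\le1.1$ and $\|\sG-I\|\le2e\varrho$. Define
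\[
E=\Phi_K^\top\sG\hat\Delta\Phi_K\in\mathcal B(\cH),\qquad\text{so that}\qquad\|E\|\le1.1\,k(z)e\le\xi.
\]

We first solve the perturbed model equation. Let $f=Pf$. A vector $y\in\cM$ satisfies $(z-S+\sH\hat\Delta)y=\sH f$ exactly when $(z-S)y=\sH f'$ with $f'=f-\hat\Delta y$. By Lemma~\ref{lem:model}, this means that $y=\Phi u-\sR f'$ for a unique $u$ with $T(z)u=\Phi_K^\top f'$. Substituting $y$ into the definition of $f'$ gives $f'=\sG(f-\hat\Delta\Phi_Ku)$. Hence
\[
(T(z)+E)u=\Phi_K^\top\sG f,\qquad Py=(I+\sR_K\sG\hat\Delta)\Phi_Ku-\sR_K\sG f.
\]
These steps are reversible, so the solutions $y$ and $u$ correspond bijectively. The map $f\mapsto\sH f$ is onto $\cM$ because $c_K>0$, and $f\mapsto\Phi_K^\top\sG f$ is onto $\cH$. By Lemmas~\ref{lem:factor} and~\ref{lem:errors}, $\tilde F(z)$ is therefore invertible if and only if $T(z)+E$ is. In that case, the operator in \eqref{eq:norm} is
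\begin{equation}\label{eq:Kpert}
\sK=\big[\Theta(I+\sR_K\sG\hat\Delta)\Phi_K\big](T(z)+E)^{-1}\big[\Phi_K^\top\sG\Theta\big]-\Theta\sR_K\sG\Theta.
\end{equation}

We now estimate \eqref{eq:Kpert}. The two brackets differ from $\Theta\Phi$ and $\Phi^\top\Theta$ by at most $2e\varrho\sqrt{k(z)}\le\eta_0$. Also $\theta L\le\eta_0$, so $1\le\sqrt\omega\le1+\eta_0$. The first bracket and the adjoint of the second thus multiply the norm of every vector by a factor in $[1-\eta_0,1+2\eta_0]$. By Lemma~\ref{lem:remainder} and \eqref{eq:e}, the last term of \eqref{eq:Kpert} has norm at most
\[
(1+\eta_0^2)M+\eta_0(2+\eta_0)N+2e\varrho^2\le\nu:=(1+\eta_0^2)M+5\eta_0N.
\]
Put $h=\|(T(z)+E)^{-1}\|$. Lemmas~\ref{lem:factor} and~\ref{lem:errors} give
\[
a\,\frac{(1-\eta_0)^2h-\nu}{(1+\eta_0)^2}\le\|\tilde F(z)^{-1}\|\le b\,\frac{(1+2\eta_0)^2h+\nu}{(1-\eta_0)^2}.
\]
For $\eta_0\le1/10$, we have
\[
\frac{\nu}{(1-\eta_0)^2}\le\mu,\qquad\Big(\frac{1-\eta_0}{1+\eta_0}\Big)^2\ge1-4\eta_0,\qquad\Big(\frac{1+2\eta_0}{1-\eta_0}\Big)^2\le1+8\eta_0.
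\]
It follows that $C_-(h-\mu)\le\|\tilde F(z)^{-1}\|\le C_+(h+\mu)$. This remains true, with infinite values, when neither operator is invertible.

Finally, a Neumann series gives $|1/h-s(T(z))|\le\|E\|\le\xi$. If $s(T(z))<\delta_-$, then $h>(C_-\delta)^{-1}+\mu$, and so $\|\tilde F(z)^{-1}\|>1/\delta$. If $\|\tilde F(z)^{-1}\|>1/\delta$, then $h>(C_+\delta)^{-1}-\mu$, and so $s(T(z))<\delta_+$.
\end{proof}

\subsection{Choosing the parameters and interpretation}\label{sec:params}
It remains to make $c_K$ and $a$ close to one and $\epsilon$ small. When $\Gamma$ is the unit circle, we fix $r<1$ and $N_*$ such that the annulus $r\le|z|\le1/r$ lies in $\Omega\setminus\Lambda(T)$ and $\|T^{-1}\|\le N_*$ there.

\begin{lemma}\label{lem:K}
We have $c_K\to1$ as $K\to\infty$, and $c_K\ge1-(\tau N_*r^{K+1})^2$ on the unit circle. If $T$ is Fredholm in $D$, then $c_K>0$ for $K\ge m$, and on the unit circle
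\begin{equation}\label{eq:bernstein}
c_K\ge1-\frac1{K+1}\sum_{i=1}^m\frac{1+|\lambda_i|}{1-|\lambda_i|}.
\end{equation}
\end{lemma}
\begin{proof}
The definition of $\tau$ gives $1-c_K\le\tau^2\max\{\|(I-P)\sH\|,\|\sH(I-P)\|\}^2$. Deform $\Gamma$ to a curve $\Gamma'\subset D$ that still surrounds $\Lambda(T)\cap D$. Then $\sH=\frac1{2\pi\mathrm i}\int_{\Gamma'}\Phi\,T(z)^{-1}\Phi^\top dz$. By \eqref{eq:rad} and Dini's theorem, $\sum_{j\ge K}|\phi_j|^2\to0$ uniformly on $\Gamma'$, so both norms tend to zero. For $\Gamma'=\{|z|=r\}$, the Cauchy--Schwarz inequality and Parseval's identity bound both norms by $N_*r^{K+1}$.

In the Fredholm case, \eqref{eq:MNfred} and the Cayley--Hamilton theorem show that $P$ is injective on $\cM$ and $\cN$ for $K\ge m$. For \eqref{eq:bernstein}, we use a Bernstein-type argument. Let $y\in\cM$ and $g=\sum_jy_jw^{-j-1}=V(w-J)^{-1}v$. Let $B$ be the Blaschke product with zeros $\lambda_1,\dots,\lambda_m$. Since $Bg$ is holomorphic on the closed disc,
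\[
0\le\langle w(Bg)',Bg\rangle=\langle(wB'/B)g,g\rangle-\sum_j(j+1)\|y_j\|^2.
\]
On the circle, $wB'/B=\sum_i(1-|\lambda_i|^2)/|w-\lambda_i|^2$, which is at most the sum in \eqref{eq:bernstein}. This bounds $(K+1)\|(I-P)y\|^2$ as required. For $\cN$, replace $V$ and $J$ by $W$ and $J^*$.
\end{proof}

\begin{lemma}\label{lem:probe}
Let $T$ be Fredholm in $D$, let $K$ be finite, and suppose that $\|\cG^*v\|\ge\gamma\|v\|$ on $\ran V$ with $\gamma>0$. Put $\zeta=2K\tau\epsilon'/(\theta\gamma c_K)$. If $\zeta<1$, then the probe in Algorithm~\ref{alg} has at most $m$ orthonormal columns and satisfies \eqref{eq:ab} with $a=\sqrt{1-\zeta^2}$ and $b=1$.
\end{lemma}
\begin{proof}
The stacked forms of $\sB$ and $\tilde\sB$ differ by at most $\sqrt K\epsilon'$. The former vanishes on $(\ran W)^\perp$ and so has rank at most $m$. Thus at most $m$ singular vectors are kept. Put $\Pi=I-\cV\cV^*$. The stacked form of $\sB$, multiplied by $\Pi$, has norm at most $2\sqrt K\epsilon'$. Summing over the $K$ block columns gives $\|\sB\Pi\|\le2K\epsilon'$.

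As in Lemma~\ref{lem:factor}, $\ran\sB^*=P\cN$, and the nonzero singular values of $\sB$ are at least $\gamma c_K/\tau$. Hence, for $x\in\cN$,
\[
\|\Pi\Theta x\|\le\|\Pi Px\|\le\theta\zeta\|Px\|\le\zeta\|\Theta x\|\le\zeta\|Px\|.
\]
Pythagoras' theorem now gives \eqref{eq:ab}.
\end{proof}

Random columns meet the hypothesis on $\cG$. Suppose that they are independent, centered, circular complex Gaussians whose covariance operator $\mathcal K$ satisfies $\langle\mathcal Kv,v\rangle\ge\gamma_0\|v\|^2$ on $\ran V$. An injective covariance does so for some $\gamma_0>0$. With $m'=\dim\ran V\le m$, we may take $\gamma=\sqrt{\gamma_0}\,\sigma_{m'}(G)$, where $G$ is an $m'\times n$ standard complex Gaussian matrix. The inverse Wishart mean is $\mathbb E\operatorname{tr}(GG^*)^{-1}=m'/(n-m')$. By Markov's inequality, $\gamma^2\ge\gamma_0p_0(n-m)/m$ with probability at least $1-p_0$.

\begin{corollary}\label{cor:main}
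Let $0<\eta\le1/2$, and choose a finite $K$ with $c_K\ge3/4$. Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $T$ satisfies \eqref{eq:relative} and $\cV=I$.
\item $T$ is Fredholm in $D$, and $\cV$ comes from Algorithm~\ref{alg} with $\zeta^2\le\eta/2$ in Lemma~\ref{lem:probe}.
\end{enumerate}
If $\theta$ and $\epsilon$ satisfy \eqref{eq:threshold}, then $\tilde F$ has order $m$, and \eqref{eq:main} holds on every $D'\subset D$ with
\[
\mu=M+\eta(M+N),\qquad\xi=7\tau^2\epsilon\sup_{z\in D'}(1+|z|)k(z).
\]
On the unit circle, $(1+|z|)k(z)\le\min\{2K,(1-|z|)^{-1}\}$.
\end{corollary}
\begin{proof}
In both cases $\tau<\infty$, $b=1$, and $a\ge1-\eta/2$. So $C_-\ge1-\eta$, $C_+=1+\eta$, and $\sigma\ge9/(16\tau)$ in Theorem~\ref{thm:computed}. The last claim follows from $k(z)=\sum_{j<K}|z|^{2j}$.
\end{proof}

On the unit circle, these requirements are met with few quadrature nodes. For unit vectors $x$ and $y$, the number $y^*\sA_lx$ is the mean over the circle of $w^{l+1}q(w)T(w)^{-1}p(w)$, where $p$ and $q$ have degree less than $K$ and $L^2$ norm at most one. Cauchy's estimate on $|w|=r^{\pm1}$ bounds the $j$th Laurent coefficient of this function by $N_*r^{|j|-2K}$. The error of the $\ell$-point trapezoidal rule is the sum of the coefficients whose index is a nonzero multiple of $\ell$~\cite{TW}. Hence we may take
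\[
\epsilon=\frac{2N_*r^{\ell-2K}}{1-r^\ell},\qquad\epsilon'=\|\cG\|\,\epsilon.
\]
If $\ell\ge K$, an error of norm $\epsilon_s$ in the block of solutions at each node adds at most $\epsilon_s$, by the discrete Parseval identity. Also $M\le N_*/(1-r)$. For fixed $r$, it therefore suffices for $K$ and $\ell$ to grow logarithmically in $\tau N_*$, $1/\eta$, $\|\cG\|/\gamma$, and $\tau/\xi$. In particular, the quality of the random sketch affects the cost but not the constants in \eqref{eq:main}.

\section{Five NEPs that limit further improvement}\label{sec:examples}
In each example, $\Gamma$ is the unit circle. When $\xi=0$, inclusions as in Theorem~\ref{thm:computed} for all $\delta>0$ are equivalent to
\begin{equation}\label{eq:pointwise}
C_-\big(\|T(z)^{-1}\|-\mu\big)\le\|F(z)^{-1}\|\le C_+\big(\|T(z)^{-1}\|+\mu\big),\qquad z\in D.
\end{equation}

\subsection{Example 1: The pencil must be rescaled}\label{ex:attained}
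Let $T(z)=\operatorname{diag}(z-\frac12,(z+\frac12)/t)$ with $0<t<1$, and take $\cV=I$. Then $VW^*=\operatorname{diag}(1,t)$, so $C_1=1$, $C_2=t^2$, and $M=0$ in \eqref{eq:CT}. Up to sign, the pencil of InfBeyn is $\operatorname{diag}(z-\frac12,t(z+\frac12))$. Its smallest singular value equals $s(T(z))$ near $z=\frac12$ and $t^2s(T(z))$ near $z=-\frac12$. Both constants in \eqref{eq:CT} are therefore attained. In contrast, \eqref{eq:F} with $K=1$ returns $T$ itself.

\subsection{Example 2: Forward solves with a fixed probe are not enough}
Fix a nonzero probe $\cV$ whose range is not dense. Choose unit vectors $v\in\ran\cV$ and $u\perp\ran\cV$, and set
\[
T_t(z)=I+(z-1)vv^*-tvu^*,\qquad T_t(z)^{-1}=\frac{v(v+tu)^*}{z}+I-vv^*,\qquad t\ge0.
\]
Here $m=M=1$, and $T_t(z)^{-1}\cV$ does not depend on $t$. However, $\|T_t(z)^{-1}\|\sim\sqrt{1+t^2}/|z|$ as $z\to0$. A method that sees only $T^{-1}\cV$ cannot satisfy \eqref{eq:pointwise} with constants $C_\pm$ that are independent of $t$. This is why Algorithm~\ref{alg} uses adjoint solves. A related obstruction in operator learning is studied in~\cite{BHOT}.

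\subsection{Example 3: The factor one is unattainable}
Let $T(z)=z^3$. We claim that no pencil $F(z)=A+zB$ of bounded operators between Hilbert spaces satisfies \eqref{eq:pointwise} with $C_\pm=1$ and finite $\mu$.

If one did, then $z^3F(z)^{-1}=\sum_{j\ge0}G_jz^j$ would be holomorphic near $0$ with norm $1+\mathcal O(|z|^3)$. Choose unit vectors $y_n$ with $\|G_0y_n\|\to\|G_0\|=1$. Parseval's identity on a small circle $|z|=r$ gives
\[
\|G_0y_n\|^2+r^2\|G_1y_n\|^2\le(1+\mu r^3)^2.
\]
Letting $n\to\infty$ and then $r\to0$, we find that $G_1y_n\to0$. Comparing coefficients in $F(z)\sum_jG_jz^j=z^3I$ gives $AG_0=0$ and $BG_0=-AG_1$. Hence $F(z)G_0y_n\to0$ for every $z$, which contradicts the invertibility of $F(z)$ for small $z\neq0$. So a loss such as $1+\eta$, or a nonconstant weight as in Theorem~\ref{thm:exact}(b), is unavoidable.

\subsection{Example 4: The remainder is invisible to moments}
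For $0<M<1$, let $T_\pm(z)=z/(1\pm Mz)$. Their inverses are $1/z\pm M$, so all their moments agree. Suppose that one pencil satisfies \eqref{eq:pointwise} for both, with $C_\pm=1\pm\eta$. Letting $z\uparrow1$ gives
\[
(1-\eta)(1+M-\mu)\le(1+\eta)(1-M+\mu),
\]
that is, $\mu\ge M-\eta$. The coefficient of $M$ in \eqref{eq:main} is thus optimal as $\eta\to0$.

\subsection{Example 5: The error term has the right order}
Given $\tau>0$ and $\epsilon\le1/\tau$, put $c=\tau\epsilon/3$ and
\[
T_0(z)=\tau z,\qquad T_1(z)=\tau\,\frac{z-c}{1-cz}.
\]
Both functions have modulus $\tau$ on $\Gamma$. By Lemma~\ref{lem:tau} and $\|\sH\|\le N=1/\tau$, both have $\|\sH^\dagger\|=\tau$. On $\Gamma$,
\[
|T_1^{-1}-T_0^{-1}|\le\frac{2c}{\tau(1-c)}\le\epsilon.
\]
A method that receives moments or resolvent values with error $\epsilon$ may therefore receive the same input for both problems. Yet $s(T_0(0))=0$ and $s(T_1(0))=\tau^2\epsilon/3$. Suppose that its output satisfies \eqref{eq:main} at $z=0$ for both, with $\mu$ bounded and $\xi\to0$ as $\epsilon\to0$. The lower inclusion for $T_0$ gives $s(\tilde F(0))\le(1+o(1))\xi/(1-\eta)$. The upper inclusion for $T_1$ then forces
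\[
\xi\ge(1-\eta-o(1))\,\tau^2\epsilon/6.
\]
Corollary~\ref{cor:main} achieves $\xi=7\tau^2\epsilon$ at this point, and $\xi\le14\tau^2\epsilon$ on $|z|\le1/2$.

\section{Conclusion}\label{sec:conclusion}
Contour moments determine the pseudospectra of a holomorphic NEP up to the holomorphic part of its resolvent. Under either hypothesis of Lemma~\ref{lem:tau}, a suitably scaled linear pencil retains this information to within any factor $1\pm\eta$, also when the moments carry small errors. In the Fredholm case, the pencil has the smallest order compatible with the enclosed eigenvalues.

Some questions remain. The threshold \eqref{eq:threshold} is crude in its dependence on $K$, and we do not know whether $\xi$ must grow near the contour. We have not analyzed rounding errors in the final SVD and scaling. When the contour encloses essential spectrum, the pencil is linear but infinite-dimensional, and it would be interesting to combine it with the truncation methods of~\cite{CD}.

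\begin{thebibliography}{99}\small
\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov, and M.~G. Kre\u{\i}n, \emph{Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem}, Math. USSR Sb., 15 (1971), pp.~31--73.
\bibitem{asakura} J. Asakura, T. Sakurai, H. Tadano, T. Ikegami, and K. Kimura, \emph{A numerical method for nonlinear eigenvalue problems using contour integrals}, JSIAM Lett., 1 (2009), pp.~52--55.
\bibitem{beyn} W.-J. Beyn, \emph{An integral method for solving nonlinear eigenvalue problems}, Linear Algebra Appl., 436 (2012), pp.~3839--3863.
\bibitem{BHOT} N. Boull\'e, D. Halikias, S.~E. Otto, and A. Townsend, \emph{Operator learning without the adjoint}, J. Mach. Learn. Res., 25 (2024).
\bibitem{BEG} M.~C. Brennan, M. Embree, and S. Gugercin, \emph{Contour integral methods for nonlinear eigenvalue problems: A systems theoretic approach}, SIAM Rev., 65 (2023), pp.~439--470.
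\bibitem{CD} M.~J. Colbrook and C. Drysdale, \emph{Universal methods for nonlinear spectral problems}, J. Spectr. Theory, 16 (2026), pp.~601--644.
\bibitem{CT} M.~J. Colbrook and A. Townsend, \emph{Avoiding discretization issues for nonlinear eigenvalue problems}, arXiv:2305.01691 (2023).
\bibitem{duren} P.~L. Duren, \emph{Theory of $H^p$ Spaces}, Academic Press, 1970.
\bibitem{EI} M. Embree and A.~C. Ioni\c{t}\u{a}, \emph{Pseudospectra of Loewner matrix pencils}, arXiv:1910.12153 (2019).
\bibitem{glover} K. Glover, \emph{All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds}, Internat. J. Control, 39 (1984), pp.~1115--1193.
\bibitem{GKL} I. Gohberg, M.~A. Kaashoek, and D.~C. Lay, \emph{Equivalence, linearization, and decomposition of holomorphic operator functions}, J. Funct. Anal., 28 (1978), pp.~102--144.
\bibitem{GT} E. Graf and A. Townsend, \emph{A contour method for multiparameter eigenvalue problems}, arXiv:2609.24943 (2026).
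\bibitem{HMT} N. Halko, P.-G. Martinsson, and J.~A. Tropp, \emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions}, SIAM Rev., 53 (2011), pp.~217--288.
\bibitem{HT} A. Horning and A. Townsend, \emph{FEAST for differential eigenvalue problems}, SIAM J. Numer. Anal., 58 (2020), pp.~1239--1262.
\bibitem{KMR} M.~A. Kaashoek, C.~V.~M. van der Mee, and L. Rodman, \emph{Analytic operator functions with compact spectrum. I. Spectral nodes, linearization and equivalence}, Integral Equations Operator Theory, 4 (1981), pp.~504--547.
\bibitem{KLRSS} D. Kressner, Y. Liu, J.~E. Roman, M. Shao, and N. Shao, \emph{Linear convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue problems}, arXiv:2606.13357 (2026).
\bibitem{MM} R. Mennicken and M. M\"oller, \emph{Non-Self-Adjoint Boundary Eigenvalue Problems}, North-Holland, 2003.
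\bibitem{SN} N. Shao and Y. Nakatsukasa, \emph{Convergence analysis of a nonlinear eigensolver based on rational approximation of the resolvent}, arXiv:2607.10377 (2026).
\bibitem{SNF} B. Sz.-Nagy and C. Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}, North-Holland, 1970.
\bibitem{TT} K.-C. Toh and L.~N. Trefethen, \emph{Pseudozeros of polynomials and pseudospectra of companion matrices}, Numer. Math., 68 (1994), pp.~403--425.
\bibitem{TW} L.~N. Trefethen and J.~A.~C. Weideman, \emph{The exponentially convergent trapezoidal rule}, SIAM Rev., 56 (2014), pp.~385--458.
\end{thebibliography}

\end{document}
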